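\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tb}{\tilde b}
\newcommand{\ub}{\underline{b}}
\allowdisplaybreaks

\title{The Optimal Sample Size of the Multiplicative Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative particle filter of Su, Lee and Zhang stores its belief as a weighted sum of $K$ functions and samples after every multiplication. Their analysis asks for $K$ of order $T^2\ln T$ to keep a small relative error at all states over $T$ time steps. We determine the optimal sample size. For base functions of co-VC-dimension $D$ with values at most $M$, and mixtures with values at least $B$, we show that
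$K=\mathcal{O}\big(\frac{T}{\epsilon^2}\frac MB(D\ln\frac{2M}{B}+\ln\frac1\delta)\big)$
gives relative error $\epsilon$ at all states and all times with probability $1-\delta$. The algorithm is unchanged and no mixing is assumed. We then prove a lower bound that matches in all five parameters at once. Finally, we extend the result to Gaussians on all of $\mathbb{R}^d$, and show that for filters that forget, the horizon enters only logarithmically.
\end{abstract}

\section{Introduction}

A filter tracks the hidden state of a dynamic system by maintaining a distribution over states, called the belief. When the belief and the model are weighted sums of simple functions such as Gaussians, every update has a closed form, but the number of terms grows exponentially with time. The multiplicative particle filter of \citet{su2020} stops this growth by keeping a random sample of $K$ terms from each product.

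How large $K$ has to be is the subject of their main theorem. Let $D$ be the co-VC-dimension of the base functions, and let $M$ and $B$ be upper and lower bounds on the quantities estimated. For relative error $\epsilon$ at all states over $T$ time steps, with failure probability $\delta$, the theorem asks for
\begin{equation}\label{eq:old}
K=\mathcal{O}\left(\frac{T^2}{\epsilon^2}\frac MB\left(D+D\ln\frac T\epsilon+D\ln\Big(\frac MB D\Big)+\ln\frac8\delta\right)\right).
\end{equation}
The factor $T^2$ comes from adding up the worst-case errors of all multiplications. At one fixed state these errors form a martingale and largely cancel. The difficulty is to obtain this cancellation at all states together. Each sample is drawn from the descendants of the previous one, so the usual VC arguments for independent samples do not apply across time.

In this paper, we prove that the same algorithm needs only
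\begin{equation}\label{eq:new}
K=\mathcal{O}\left(\frac{T}{\epsilon^2}\frac MB\left(D\ln\frac{2M}{B}+\ln\frac1\delta\right)\right).
\end{equation}
This saves a factor $T$ and removes the logarithms of $T$, $1/\epsilon$ and $D$. Here $B$ is a pointwise lower bound. The original statement bounds integrals instead, and we show by a short example that no sample size suffices under that wording, so (\ref{eq:old}) needs the same correction. The main new step is a bound showing that, despite their shared ancestry, the sampled terms cannot pile up on any small set of a VC class.

We next show that (\ref{eq:new}) is optimal up to an absolute constant. We then turn to Gaussians, where a bound on a density ratio replaces $M/B$ and the state space may be unbounded. Last, we apply the result to filters that forget their initial belief, where the forgetting time takes the place of the factor $T$.

\section{Background}

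Fix the controls $\mathbf u_1,\dots,\mathbf u_T$ and the observations $\mathbf z_1,\dots,\mathbf z_T$. All probabilities below refer to the sampling done by the algorithm. The unnormalized Bayes filter alternates two linear maps,
\begin{equation}\label{eq:Q}
Q_{2t-1}\phi(x)=\int p(x\mid\mathbf u_t,x')\,\phi(x')\,dx',
\qquad
Q_{2t}\phi(x)=p(\mathbf z_t\mid x)\,\phi(x).
\end{equation}
We call each map a \emph{step}, so that there are $n=2T$ steps. The exact beliefs are $b_s=Q_sb_{s-1}$, and we assume that they are not identically zero. We write $Q_{r,t}=Q_t\cdots Q_{r+1}$, with $Q_{t,t}$ the identity. Inequalities between functions are meant at every point.

Let $\F$ be a class of nonnegative base functions. The initial belief $b_0$ is a finite sum of base functions with positive weights, and $Q_s$ sends each base function to such a sum by a fixed rule. This is the case when $\F$ is closed under multiplication and marginalization and the model is built from $\F$. The rule includes the scaling of the base functions, for instance to unit integral or to unit maximum. Starting from $\tb_0=b_0$, the filter of \citet{su2020} repeats Algorithm~\ref{alg}. If the expansion is empty, it returns zero.

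\begin{algorithm}[h]
\caption{One step of the multiplicative particle filter}\label{alg}
\begin{algorithmic}[1]
\Procedure{Step}{$\tb_{s-1},Q_s,K$}
\State expand $Q_s\tb_{s-1}=\tilde Z_s\,\tilde g_s$, where $\tilde g_s=\sum_ip_if_i$, $f_i\in\F$ and $\sum_ip_i=1$
\State draw $h_1,\dots,h_K$ independently, taking $f_i$ with probability $p_i$
\State \textbf{return} $\tb_s=\frac{\tilde Z_s}{K}\sum_{k=1}^Kh_k$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Beyond these finite expansions, our upper bounds use only that each $Q_s$ is linear and preserves inequalities. The number of steps is arbitrary, and the domain $\X$, its reference measure $dx$ and the class $\F$ may change from step to step. In particular, the bounds also cover the variant that samples the joint function $p(x\mid\mathbf u_t,x')\phi(x')$ before integrating.

\subsection{Related Works}

Weighted sums of Gaussians entered filtering with \citet{alspach1972}, and resampling with \citet{gordon1993}. \citet{wrigley2017} proposed sampling the terms of a product for discrete graphical models. \citet{su2020} carried this to continuous filtering and brought in the co-VC-dimension. We know of no earlier improvement of their bound (\ref{eq:old}). For a single step, the order of (\ref{eq:new}) is that of the sharp bound of \citet{li2001} for independent samples.

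For ordinary particle filters, cancellation over time is well understood for one test function. \citet{cerou2011} obtain a relative variance linear in the horizon under mixing conditions, and \citet{delmoral2011} prove Bernstein inequalities. \citet{delmoral2012} give additive bounds that are uniform over function classes, with constants that depend on the stability of the model. \citet{gerber2025} shows that order $\ln(T/\delta)$ particles are necessary and sufficient for a fixed Kolmogorov error in a one-dimensional linear Gaussian model. Our question concerns relative error, uniformly over states and times, without stability.

For general adaptive sampling, uniform convergence is governed by the Littlestone dimension \citep{alon2021}, which is infinite even for thresholds on a line. \citet{haghtalab2021} recover VC rates when every conditional sampling distribution has a bounded density with respect to one fixed measure. Resampling does not have this property with a useful bound, since it concentrates on the children of the $K$ current terms.

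Several ideas in our proofs are borrowed. Describing a data-dependent set by a few sample points comes from sample compression \citep{littlestone1986}. The moment calculation follows the coalescent expansions of \citet{delmoral2009} and \citet{cerou2011}, and is close in spirit to the size-biased trees of \citet{lyons1995}. The chaining is Dudley's classical method. The lower bound combines Fano's method with the ancestral process of the Wright--Fisher model \citep{kingman1982}.

\section{Theoretical Analysis: General Case}\label{sec:general}

This section asks how many terms keep $\tb_s$ within a factor $1\pm\epsilon$ of $b_s$ at every step. We begin with the definitions needed to state the answer.

\begin{definition}[Components]
Expand the exact belief without merging terms, as $b_s=\sum_{v\in V_s}W_vf_v$ with $W_v>0$ and $f_v\in\F$. The functions $f_v$ are the \emph{components}. The terms of $Q_{s+1}(W_vf_v)$ are the \emph{children} of $v$, which makes $V_0,V_1,\dots,V_n$ the levels of a finite forest. We put $Z_s=\sum_{v\in V_s}W_v$, $g_s=b_s/Z_s$ and $\ub_s=\inf_xb_s(x)$.
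\end{definition}

\begin{definition}[co-VC-dimension]
The \emph{co-VC-dimension} of $\F$ is the VC-dimension of the family of sets $\{(f,y)\in\F\times\mathbb R:y\le f(x)\}$, indexed by $x\in\X$. Throughout, $D\ge1$ is an integer upper bound on it.
\end{definition}

\begin{definition}[Bounded problem]
A filtering problem is \emph{$(M,B)$-bounded} if all components at steps $s\ge1$ are at most $M$, and at least one of the following holds.
\begin{enumerate}
\item[(A)] Every mixture $\tilde g_s$ that Algorithm~\ref{alg} can encounter satisfies $\tilde g_s\ge B$.
\item[(B)] The components are probability densities, and the exact normalized beliefs satisfy $g_s\ge B$ for $s\ge1$.
\end{enumerate}
Here $0<B\le M$, and we write $\kappa=M/B$.
\end{definition}

Condition (A) is the hypothesis used by \citet{su2020}, with a pointwise bound on the sampled mixtures in place of a bound on their integrals. Condition (B) is an alternative that involves only the exact filter.

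A bound on integrals alone is not enough. Take scaled monomials on $[0,1]$, let the initial belief and the observation function equal $1$, and let $p(x\mid\mathbf u,x')=w\cdot1+(1-w)\cdot2x$. All components and mixtures are at most $2$ and have integral $1$. With probability $(1-w)^K$ the first sample misses the constant term, and then $\tb_2(0)=0$ while $b_2(0)=w$. For any fixed $K$, this probability tends to $1$ as $w\to0$.

\begin{definition}[Guarded filter]
The \emph{guarded filter} follows Algorithm~\ref{alg} at step $s$ if $0<\tilde Z_s\le2\ub_s/B$. Otherwise it skips the sampling and sets $\tb_s=Q_s\tb_{s-1}$.
\end{definition}

The guarded filter is only a device for the analysis. Theorem~\ref{thm:block} bounds the error that it accumulates over a whole block of steps, and is proved in the supplementary material at the end of the paper. Theorem~\ref{thm:main}, our main result, follows from it.

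\begin{theorem}\label{thm:block}
There is an absolute constant $C_1$ with the following property. Run the guarded filter on an $(M,B)$-bounded problem. Let $0\le r<t\le n$, $\zeta\in(0,1]$ and $u\ge D\ln(2\kappa)$, and suppose that $K\ge C_1\kappa(t-r)u/\zeta^2$. Then, conditionally on any history of the first $r$ steps in which $\tb_r\le2b_r$, with probability at least $1-e^{-u}$,
\[
|\tb_t(x)-Q_{r,t}\tb_r(x)|\le\zeta\,b_t(x)\qquad\text{for all }x.
\]
\end{theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider an $(M,B)$-bounded problem with $n$ steps (so $n=2T$ for $T$ time steps), whose base functions have co-VC-dimension at most $D$. Let $\epsilon,\delta\in(0,1)$ and
\[
K\ge C\,\frac{n}{\epsilon^2}\,\frac MB\left(D\ln\frac{2M}B+\ln\frac1\delta\right).
\]
Then, with probability at least $1-\delta$, the beliefs computed by Algorithm~\ref{alg} satisfy
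\begin{equation}\label{eq:goal}
(1-\epsilon)\,b_s(x)\le\tb_s(x)\le(1+\epsilon)\,b_s(x)\qquad\text{for all }s\le n\text{ and all }x.
\end{equation}
\end{theorem}

\begin{proof}
We first treat the guarded filter. Let $2^k\le n<2^{k+1}$. For $0\le j\le k$, a \emph{block of rank $j$} is an interval $(r,t]\subseteq(0,n]$ of length $2^{k-j}$ with $r$ a multiple of that length. There are fewer than $2^{j+1}$ of them. Put
\[
U=D\ln(2\kappa)+\ln\frac1\delta,\qquad u_j=U+(j+1)\ln4,\qquad\zeta_j=\frac{\epsilon}{7}\,2^{-j/4}.
\]
Then $\sum_j\zeta_j\le\epsilon$, and $u_j\le(2j+3)U$ because $U\ge\ln2$. For a block of rank $j$ with parameters $\zeta_j$ and $u_j$, the sample size required by Theorem~\ref{thm:block} is at most
\[
49\,C_1(2j+3)\,2^{-j/2}\,\frac{\kappa nU}{\epsilon^2}.
\]
This is at most $K$ for every $j$ if $C$ is large enough.

Call a block $(r,t]$ of rank $j$ \emph{bad} if $\tb_r\le2b_r$ holds but $|\tb_t-Q_{r,t}\tb_r|\le\zeta_jb_t$ fails. The probability that some block is bad is at most $\sum_j2^{j+1}e^{-u_j}\le\delta$.

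Suppose that no block is bad. We prove (\ref{eq:goal}) by induction on $s$, the case $s=0$ being trivial. The binary expansion of $s$ splits $(0,s]$ into consecutive blocks of distinct ranks, and summing over these blocks gives
\[
\tb_s-b_s=\sum_{(r,t]}Q_{t,s}\big(\tb_t-Q_{r,t}\tb_r\big).
\]
Each left endpoint has $r<s$, so $\tb_r\le2b_r$ by induction. As $Q_{t,s}$ preserves inequalities, the term of rank $j$ is at most $\zeta_jQ_{t,s}b_t=\zeta_jb_s$ in absolute value. Hence $|\tb_s-b_s|\le\epsilon b_s$.

It remains to remove the guard. Couple the two filters so that they agree until the first skipped step. Suppose that no block is bad and that no step before $s$ was skipped. Applying $Q_s$ to (\ref{eq:goal}) at step $s-1$ gives
\[
(1-\epsilon)\,b_s\le\tilde Z_s\tilde g_s\le2b_s,
\]
so $\tilde Z_s>0$. Under (A), we have $\tilde g_s\ge B$, and hence $\tilde Z_s\le2\ub_s/B$. Under (B), integration gives $\tilde Z_s\le2Z_s\le2\ub_s/B$. Step $s$ is therefore not skipped either, and the two filters agree throughout.
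\end{proof}

Replacing $\epsilon$ by $\epsilon/3$ gives the same guarantee for normalized beliefs.

\begin{remark}\label{rem}
Condition (A) need only hold along the actual run if the original integral hypothesis is kept. Suppose that $dx$ is a probability measure, that $f_v\le M$ and $\int f_v\,dx\ge B$ for all components, and that $g_s\ge B$ for $s\ge1$. Theorem~\ref{thm:block} remains valid, as noted in the proof of Lemma~\ref{lem:size}. The argument above then shows that, with probability at least $1-\delta$, (\ref{eq:goal}) holds at all steps before the first one at which $\tilde g_s\ge B$ fails.
\end{remark}

\section{Theoretical Analysis: Lower Bound}

We now show that no factor in Theorem~\ref{thm:main} can be improved. The hard problems have a static state and uninformative observations, so that the filter only resamples. Its final sample then descends from about $K/T$ draws of the first step, and carries no more information than those draws.

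\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $T,D\ge1$ and $q\ge2$ be integers, $0<\epsilon\le1/120$ and $0<\delta\le1/10$. There is a finite family of problems of the form (\ref{eq:Q}), satisfying (B) with $M/B=2q$, over a class of co-VC-dimension at most $D$ that is closed under multiplication and marginalization, such that Algorithm~\ref{alg} achieves (\ref{eq:goal}) with probability at least $1-\delta$ on each of them only if
\[
K\ge c_0\,\frac T{\epsilon^2}\,\frac MB\left(D\ln\frac{2M}B+\ln\frac1\delta\right).
\]
If closure is not required, the problems can be chosen to satisfy (A) as well.
\end{theorem}

\begin{proof}
\emph{The class.} Let $\X=\{1,\dots,q\}^D$ with the uniform probability measure. A \emph{subcube} is a set obtained by fixing some coordinates. Let $\F$ consist of the nonnegative multiples of indicators of subcubes. It is closed under multiplication and marginalization. In a family of subcubes shattered by points, all members share a point, and for each member some point lies in all the others but not in it. Each member therefore fixes a coordinate that no other member fixes, so the co-VC-dimension is at most $D$.

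Let the state be static and the observation function equal $1$, so that every $Q_s$ is the identity. (To have the transition kernel itself in a closed class, use on $\X^2$ the constraints $x_j=i$, $x'_j=i$ and $x_j=x'_j$. The same argument bounds that dimension by $3D$.)

\emph{The initial beliefs.} Put $\gamma=40\epsilon\le1/3$ and $f_{ji}(x)=q\,\one\{x_j=i\}$. For $y\in\X$, define a distribution on pairs $(j,i)$ and an initial belief by
\[
P_y(j,i)=\frac{1+\gamma(\one\{i=y_j\}-1/q)}{Dq},\qquad
b^y(x)=\sum_{j,i}P_y(j,i)f_{ji}(x)=1+\gamma\Big(\frac{|\{j:x_j=y_j\}|}D-\frac1q\Big).
\]
As $1/2\le b^y\le2$, condition (B) holds with $M=q$ and $B=1/2$. Two of the distributions $P_y$ differ in at most $2D$ entries, each by $\gamma/(Dq)$, and all entries are at least $1/(2Dq)$. Hence
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_y\|P_{y'})\le\chi^2(P_y\|P_{y'})\le4\gamma^2/q.
\end{equation}

Let $\mathrm{kl}$ denote binary relative entropy. We have $\mathrm{kl}(\frac34,\frac1q)\ge\frac16\ln q$, by evaluation for $q=2$ and from $\mathrm{kl}(\frac34,\frac1q)\ge\frac34\ln q-0.57$ for $q\ge3$. By the Chernoff bound, at most a fraction $q^{-D/6}$ of $\X$ lies at Hamming distance less than $D/4$ from a given point. A greedy choice thus gives a set $\mathcal Y\subseteq\X$ of $N\ge q^{D/6}$ points at mutual distance at least $D/4$. In particular $N\ge2$. Our family consists of the initial beliefs $b^y$, $y\in\mathcal Y$.

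Let $E_y$ be the event $|\tb_n-b^y|\le\epsilon b^y$, on which the absolute error is at most $2\epsilon$. For distinct $y,y'\in\mathcal Y$ we have $b^y(y)-b^{y'}(y)\ge\gamma/4=10\epsilon$, so these events are disjoint.

\emph{Counting ancestors.} At step $1$ the filter draws $K$ independent labels from $P_y$. At each later step, each draw copies a uniformly chosen draw of the previous step. Let $A_j$ be the number of draws at step $n-j$ that are ancestors of the final sample. Given $A_j=k\le K$,
\[
\E[A_{j+1}\mid A_j=k]=K\big(1-(1-1/K)^k\big)\le k-\binom k2\frac1K+\binom k3\frac1{K^2}\le k-\frac{k(k-1)}{3K}.
\]
By Jensen's inequality, $e_j=\E A_j-1$ satisfies $e_{j+1}\le e_j-e_j^2/(3K)$. So $1/e_{j+1}\ge1/e_j+1/(3K)$ unless $e_{j+1}=0$. Since $e_0\le K$, it follows that $\E A_{n-1}\le1+3K/n$.

Let $\Prob_y$ be the law of $\tb_n$ under $b^y$. The genealogy is independent of the labels drawn at step $1$, and its law does not depend on $y$. Given the genealogy, $\tb_n$ is a function of $A_{n-1}$ independent labels. Data processing and (\ref{eq:kl}) give
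\begin{equation}\label{eq:klup}
\mathrm{KL}(\Prob_y\|\Prob_{y'})\le\Big(1+\frac{3K}n\Big)\frac{4\gamma^2}q.
\end{equation}

\emph{Conclusion.} Suppose that $\Prob_y(E_y)\ge1-\delta$ for all $y\in\mathcal Y$, and fix $y'\in\mathcal Y$. By disjointness, some $y\ne y'$ has $\Prob_{y'}(E_y)\le\delta/(N-1)\le2\delta/N$. As $N/\delta\ge20$,
\[
\mathrm{KL}(\Prob_y\|\Prob_{y'})\ge(1-\delta)\ln\frac N{2\delta}-\ln2\ge\frac13\ln\frac N\delta.
\]
With (\ref{eq:klup}), this gives $1+3K/n\ge q\ln(N/\delta)/(12\gamma^2)$. The right side exceeds $2$, so
\[
K\ge\frac{nq}{72\gamma^2}\Big(\frac D6\ln q+\ln\frac1\delta\Big),
\]
which is the stated bound.

For the last claim, use the components $(1+f_{ji})/2$. They are densities with values in $[1/2,q]$, so (A) and (B) both hold, and their co-VC-dimension is at most $D$. The separation of the beliefs falls to $5\epsilon$, which still makes the events $E_y$ disjoint. The rest of the proof is unchanged.
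\end{proof}

\section{Theoretical Analysis: Gaussians}

A density on $\mathbb R^d$ has no positive lower bound, so a Gaussian model on the whole space is never $(M,B)$-bounded as it stands. Relative error, however, does not change when all functions at a step are divided by the exact belief. This lets us replace $M/B$ by a bound on the ratio of a component to that belief. To control the co-VC-dimension after the division, we use the following case of a result of \citet{goldberg1995}, which \citet{su2020} applied to the Gaussians themselves.

\begin{theorem}[Goldberg and Jerrum]\label{thm:gj}
Suppose that the sets of a family are indexed by $k$ real parameters, and that membership is decided by one polynomial inequality of degree at most $\ell$ in the parameters and the coordinates of the point. Then the VC-dimension of the family is at most $2k\log_2(8e\ell)$.
\end{theorem}

\begin{theorem}\label{thm:gauss}
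Let the components be Gaussian densities on $\mathbb R^d$, with arbitrary means and covariances. Suppose that $f_v\le\kappa g_s$ for all $s\ge1$ and $v\in V_s$. Then (\ref{eq:goal}) holds on all of $\mathbb R^d$ with probability at least $1-\delta$, provided that, for an absolute constant $C$,
\[
K\ge C\,\frac{\kappa T}{\epsilon^2}\Big(d\ln(2\kappa)+\ln\frac1\delta\Big).
\]
\end{theorem}

\begin{proof}
At step $s$, use the components $f_v/g_s$, the reference measure $g_s(x)\,dx$ and the map $\phi\mapsto Q_s(g_{s-1}\phi)/g_s$. The weights, the draws and the ratios $\tb_s/b_s$ are unchanged. The new problem satisfies (B) with $M=\kappa$ and $B=1$.

Pairs $(f,y)$ with $y\le0$ cannot belong to a shattered set. For $y>0$, the test $y\le\mathcal N(x;\mu,\Sigma)/g_s(x)$ is equivalent to
\[
(x-\mu)^{\top}\Sigma^{-1}(x-\mu)+\tau\le y',
\]
where $\tau=2\ln g_s(x)$ and $y'=-2\ln y-\ln\det(2\pi\Sigma)$. This is a cubic inequality in the point $(\mu,\Sigma^{-1},y')$ and the $d+1$ parameters $(x,\tau)$. By Theorem~\ref{thm:gj}, the new components at each step have co-VC-dimension at most $2(d+1)\log_2(24e)$. Theorem~\ref{thm:main} now applies.
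\end{proof}

Like $M/B$, the ratio $\kappa$ depends on the model, and in some models it grows with $T$.

\section{Application to Filters That Forget}

The problems in Theorem~\ref{thm:lower} never forget their initial belief. When a filter does forget, old sampling errors fade from the normalized belief. Following \citet{legland2004}, we measure this in Hilbert's projective metric,
\[
\Delta(\phi,\psi)=\ln\sup_x\frac{\phi(x)}{\psi(x)}-\ln\inf_x\frac{\phi(x)}{\psi(x)}.
\]
No map $Q_s$ increases $\Delta$. After normalization, the ratio of $\phi$ to $\psi$ lies between $e^{-\Delta(\phi,\psi)}$ and $e^{\Delta(\phi,\psi)}$. We say that a problem \emph{forgets in $L$ steps} if $\Delta(Q_{r,r+L}\phi,b_{r+L})\le\frac12\Delta(\phi,b_r)$ whenever $1\le r\le n-L$ and $\phi$ is a strictly positive mixture of the components at step $r$.

\begin{theorem}\label{thm:forget}
Suppose that an $(M,B)$-bounded problem forgets in $L\le n$ steps. Then the normalized beliefs satisfy (\ref{eq:goal}) with probability at least $1-\delta$, provided that, for an absolute constant $C$,
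\[
K\ge C\,\frac{\kappa L}{\epsilon^2}\Big(D\ln(2\kappa)+\ln\frac{\lceil n/L\rceil}\delta\Big).
\]
\end{theorem}

\begin{proof}
Let $\epsilon'=\epsilon/18$ and $\Delta_s=\Delta(\tb_s,b_s)$, with $\Delta_0=0$. Let $r$ be a multiple of $L$, and condition on a history with $\Delta_r\le6\epsilon'$. Regard the next $L$ steps, or those that remain, as a new problem with initial belief $\tb_r$. It inherits (A) if the original problem satisfies (A). Otherwise it satisfies (B) with $B/2$ in place of $B$, since $e^{6\epsilon'}\le2$.

Apply Theorem~\ref{thm:main} to it with accuracy $\epsilon'$ and failure probability $\delta/\lceil n/L\rceil$. On success, $\Delta(\tb_s,Q_{r,s}\tb_r)\le\ln\frac{1+\epsilon'}{1-\epsilon'}\le3\epsilon'$ at each of these steps. The triangle inequality gives $\Delta_s\le9\epsilon'$ at each of them, and $\Delta_{r+L}\le\frac12\Delta_r+3\epsilon'\le6\epsilon'$ if $r+L\le n$. By induction and a union bound, $\Delta_s\le\epsilon/2$ for all $s$ with probability at least $1-\delta$. Finally, $[e^{-\epsilon/2},e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon]$.
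\end{proof}

One case is the variant that samples before integrating, with the bounds $M$ and $B$ imposed on the joint functions of $(x,x')$. This is more restrictive than imposing them after integration, as Theorem~\ref{thm:lower} does. By Lemma~\ref{lem:size} below, it bounds every cross-ratio of the transition kernel by $\kappa^2$. Such a kernel contracts $\Delta$ by the factor $(\kappa-1)/(\kappa+1)$ \citep{birkhoff1957}, so one may take $L=\mathcal O(\kappa)$. For fixed $\kappa$, the sample size for normalized beliefs then grows only like $\ln T$.

\section{Conclusions and Future Work}

We have determined, up to an absolute constant, the worst-case sample size that the multiplicative particle filter needs for uniform relative accuracy. It is linear in the horizon, and it has no logarithm of the horizon, the accuracy or the dimension. The upper bound extends to Gaussians on unbounded spaces and improves further when the filter forgets.

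The lower bound is specific to independent draws, and a dependent or deterministic choice of terms may do better. In particular, our analysis does not cover the top-$K$ rule used in the experiments of \citet{su2020}. It would also be useful to know whether a bound linear in the number of multiplications holds on junction trees, where both factors of a product are approximate.

\appendix
\section{Supplementary Material: Proof of Theorem~\ref{thm:block}}

A martingale inequality (Lemma~\ref{lem:bern}) and chaining control the error on a finite net of states. To pass from the net to all states, we show that no small set of a VC class can gain much weight (Lemma~\ref{lem:small}). This rests on a moment bound that follows $\mathcal O(D)$ lineages through the sample (Lemma~\ref{lem:mom}).

We use two classical facts about a family of measurable sets of VC-dimension at most $D$ and an arbitrary probability measure $P$.
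\begin{enumerate}
\item[(F1)] For $0<\eta\le1$, the family can be covered by at most $e(D+1)(2e/\eta)^D$ balls of radius $\eta$ in the distance $P(A\triangle A')$ \citep{haussler1995}.
\item[(F2)] There is an absolute integer $C_0$ such that, with probability at least $1/2$, a sample of $m=C_0D$ independent points from $P$ meets every member of measure at least $1/2$ \citep{haussler1987,blumer1989}. We use this only for finite families.
\end{enumerate}

\subsection{Notation and the Size of One Draw}

Throughout, we run the guarded filter and fix $r<t$. We write $\E_s$ and $\Prob_s$ for conditioning on the first $s$ steps. The filter has finitely many possible runs. Put
\[
L=t-r,\qquad\beta=\frac{6\kappa}K,\qquad\theta=\beta L,\qquad R=2\kappa^3,\qquad m=C_0D.
\]
The hypothesis on $K$ gives $mL\le K$ when $C_1$ is large enough.

Write $\tb_s=\sum_{v\in V_s}a_s(v)W_vf_v$, with $a_0=1$. Extend $a_s$ to deeper levels by giving each node the value of its ancestor in $V_s$. At a skipped step, $a_s=a_{s-1}$ on $V_s$. At any other step, the filter draws nodes $\xi_1,\dots,\xi_K\in V_s$ independently with probabilities $p_v=a_{s-1}(v)W_v/\tilde Z_s$, and
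\begin{equation}\label{eq:step}
a_s(v)=\alpha_v\sum_{i=1}^K\one\{\xi_i=v\},\qquad
Kp_v\alpha_v=a_{s-1}(v),\qquad
\alpha_v:=\frac{\tilde Z_s}{KW_v}\le\bar\alpha_v:=\frac{2\ub_s}{BKW_v}.
\end{equation}
The bound $\bar\alpha_v$ is not random.

For a function $\sigma:V_t\to\mathbb R$ and a node $v\in V_s$ with $s\le t$, let $\sigma(v)$ and $|\sigma|(v)$ be the sums of $\sigma(\omega)$ and $|\sigma(\omega)|$ over the descendants $\omega\in V_t$ of $v$. A node counts as its own descendant. Put
\[
\langle\sigma,a_s\rangle=\sum_{\omega\in V_t}\sigma(\omega)a_s(\omega)=\sum_{v\in V_s}\sigma(v)a_s(v).
\]
Call $\sigma$ \emph{light} if $\bar\alpha_v|\sigma|(v)\le\beta$ for all $v\in V_1\cup\dots\cup V_t$. Two functions on $V_t$ play a special role:
\[
\mu_x(\omega)=\frac{W_\omega f_\omega(x)}{b_t(x)},\qquad\nu(\omega)=\frac{W_\omega M}{\ub_t}.
\]
The next lemma shows that the denominators are positive. Since $\langle\mu_x,a_s\rangle=Q_{s,t}\tb_s(x)/b_t(x)$, our task is to bound $\sup_x|\langle\mu_x,a_t-a_r\rangle|$, given that $\langle\mu_x,a_r\rangle\le2$ for all $x$.

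\begin{lemma}\label{lem:size}
We have $B\le g_s\le M$ for all $s\ge1$. For all $x$ and all $v\in V_1\cup\dots\cup V_t$,
\[
\bar\alpha_v\,\mu_x(v)\le\beta/3,\qquad\bar\alpha_v\,\nu(v)\le R/K.
\]
Moreover, $\langle\nu,a_s\rangle\le R$ for all $s\le t$ on every run.
\end{lemma}

\begin{proof}
The bound $g_s\le M$ is clear, and $g_s\ge B$ is part of (B). Assume (A), so that $g_1=\tilde g_1\ge B$. For any $v\in V_s$ with $1\le s<n$, there is a positive probability that all draws of Algorithm~\ref{alg} follow the ancestors of $v$ and end at $v$. The next mixture then consists of the children of $v$, so
\begin{equation}\label{eq:child}
\sum_{\omega\text{ child of }v}W_\omega f_\omega\ge B\sum_{\omega\text{ child of }v}W_\omega.
\end{equation}
Summing over $v\in V_s$ gives $g_{s+1}\ge B$.

Now let $v\in V_s$ with $1\le s\le t$, and put $\chi=W_vM/\ub_s=2\kappa/(K\bar\alpha_v)$. Then $W_vf_v\le\chi b_s$. Applying $Q_{s,t}$ gives
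\begin{equation}\label{eq:desc}
\sum_\omega W_\omega f_\omega\le\chi\,b_t=\chi Z_tg_t,
\end{equation}
where $\omega$ runs over the descendants of $v$ in $V_t$. Thus $\mu_x(v)\le\chi$, which is the first bound.

If $s=t$, then $\nu(v)=\chi$. If $s<t$, let $W^*=\sum_\omega W_\omega$. Under (A), (\ref{eq:child}) and (\ref{eq:desc}) give $BW^*\le\chi Z_tM$. In the setting of Remark~\ref{rem}, integrating (\ref{eq:desc}) gives the same inequality. Under (B), integrating (\ref{eq:desc}) gives $W^*\le\chi Z_t$. In all cases $W^*\le\kappa\chi Z_t$. Since $\ub_t\ge BZ_t$, we obtain $\nu(v)=MW^*/\ub_t\le\kappa^2\chi$, which is the second bound.

If all steps up to $s$ were skipped, or $s=0$, then $\langle\nu,a_s\rangle=MZ_t/\ub_t\le\kappa$. Otherwise $\langle\nu,a_s\rangle=\sum_i\alpha_{\xi_i}\nu(\xi_i)\le R$, where the $\xi_i$ are the most recent draws.
\end{proof}

Conditions (A) and (B) are not used again in this section.

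\subsection{A Martingale Inequality}

\begin{lemma}\label{lem:bern}
Condition on the first $r$ steps. Let $\sigma$ be light, with $\langle|\sigma|,a_r\rangle\le\eta$ for some $\eta>0$. Then for all $h>0$,
\[
\Prob_r\Big\{|\langle\sigma,a_t-a_r\rangle|>4\sqrt{\theta\eta h}+8\theta h\Big\}\le2e^{-h}.
\]
\end{lemma}

\begin{proof}
For $0<\lambda\le1/(4\theta)$ and $r\le s\le t$, put $\gamma_s=4\lambda^2\beta(t-s)\le\lambda$ and
\begin{equation}\label{eq:Y}
Y_s=\exp\big(\lambda\langle\sigma,a_s\rangle+\gamma_s\langle|\sigma|,a_s\rangle\big).
\end{equation}
We claim that $Y_s$ is a supermartingale. At a skipped step, $Y_s\le Y_{s-1}$. At any other step, let $\phi(v)=\lambda\sigma(v)+\gamma_s|\sigma|(v)$ for $v\in V_s$, so that $Y_s=\prod_i\exp(\alpha_{\xi_i}\phi(\xi_i))$. Lightness gives
\begin{equation}\label{eq:phi}
|\alpha_v\phi(v)|\le2\lambda\beta\le\frac1{2L},\qquad\alpha_v\phi(v)^2\le4\lambda^2\beta\,|\sigma|(v).
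\end{equation}
Let $\psi=\sum_vp_ve^{\alpha_v\phi(v)}$. Using (\ref{eq:step}) and $e^y\le1+y+y^2$ for $|y|\le1$, we get
\begin{equation}\label{eq:psi}
\E_{s-1}Y_s=\psi^K\le e^{K(\psi-1)}\le\exp\Big(\sum_{v\in V_s}a_{s-1}(v)\big(\phi(v)+\alpha_v\phi(v)^2\big)\Big)\le Y_{s-1}.
\end{equation}
Consequently $\E_r\exp(\lambda\langle\sigma,a_t-a_r\rangle)\le\exp(4\lambda^2\theta\eta)$. By Markov's inequality, $\langle\sigma,a_t-a_r\rangle$ exceeds $4\lambda\theta\eta+h/\lambda$ with probability at most $e^{-h}$. Take $\lambda=\sqrt{h/(4\theta\eta)}$ if this is at most $1/(4\theta)$, which makes the threshold $4\sqrt{\theta\eta h}$. Otherwise $\eta<4\theta h$, and $\lambda=1/(4\theta)$ makes it at most $8\theta h$. The same argument applies to $-\sigma$.
\end{proof}

\subsection{Moments Along Several Lineages}

The next lemma says that weighting a run by the presence of $m$ given nodes costs little in the exponential moment. It is essential that $\Gamma$ does not depend on $\sigma$, because $\sigma$ will be chosen as a function of the nodes.

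\begin{lemma}\label{lem:mom}
Condition on the first $r$ steps, and let $\lambda=1/(4\theta)$. There is a function $\Gamma:V_t^m\to[0,\infty)$ such that
\begin{equation}\label{eq:sum}
\sum_{\omega_1,\dots,\omega_m}\nu(\omega_1)\cdots\nu(\omega_m)\,\Gamma(\omega_1,\dots,\omega_m)\le(2R)^m,
\end{equation}
and such that, for every light $\sigma\ge0$ and all $\omega_1,\dots,\omega_m\in V_t$,
\begin{equation}\label{eq:mom}
\E_r\big[a_t(\omega_1)\cdots a_t(\omega_m)\,e^{\lambda\langle\sigma,a_t\rangle}\big]\le e^{m/2}\,e^{2\lambda\langle\sigma,a_r\rangle}\,\Gamma(\omega_1,\dots,\omega_m).
\end{equation}
\end{lemma}

\begin{proof}
Attach a variable $X_v$ to each node, and let $v^-$ be the parent of $v$. Define a linear map $\Phi_s$, from polynomials in the variables of level $s$ to polynomials in those of level $s-1$, by $\Phi_s1=1$ and
\[
\Phi_s\big(X_{v_1}\cdots X_{v_k}\big)=\sum_\pi\prod_{I\in\pi}\bar\alpha_{v_I}^{\,|I|-1}X_{v_I^-}.
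\]
The sum is over the partitions $\pi$ of $\{1,\dots,k\}$ for which $v_j$ takes a single value $v_I$ on each part $I$. This map preserves nonnegativity of coefficients and does not raise the degree.

Let $Y_s$ be as in (\ref{eq:Y}). We claim that, for $r<s\le t$ and every polynomial $F$ of degree at most $m$ with nonnegative coefficients,
\begin{equation}\label{eq:onestep}
\E_{s-1}[F(a_s)Y_s]\le e^{m/(2L)}\,(\Phi_sF)(a_{s-1})\,Y_{s-1}.
\end{equation}
It suffices to take $F=X_{v_1}\cdots X_{v_k}$. At a skipped step, the partition into singletons already gives the inequality. At any other step, expand
\[
F(a_s)=\sum_{i_1,\dots,i_k=1}^K\ \prod_{j=1}^k\alpha_{v_j}\one\{\xi_{i_j}=v_j\},
\]
and group the tuples $(i_1,\dots,i_k)$ by the partition $\pi$ that records which indices are equal. Only the partitions in the definition of $\Phi_s$ contribute, and each arises from at most $K^{|\pi|}$ tuples. Independence of the draws gives
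\[
\E_{s-1}[F(a_s)Y_s]\le\sum_\pi\psi^{K-|\pi|}\prod_{I\in\pi}Kp_{v_I}\,\alpha_{v_I}^{|I|}\,e^{\alpha_{v_I}\phi(v_I)}.
\]
As $\sigma\ge0$, we have $\psi\ge1$, so $\psi^{K-|\pi|}\le\psi^K\le Y_{s-1}$ by (\ref{eq:psi}). By (\ref{eq:step}) and (\ref{eq:phi}), the factor for the part $I$ is at most $e^{1/(2L)}\bar\alpha_{v_I}^{\,|I|-1}a_{s-1}(v_I^-)$. This proves (\ref{eq:onestep}).

Now define
\[
\Gamma(\omega_1,\dots,\omega_m)=\big(\Phi_{r+1}\cdots\Phi_t(X_{\omega_1}\cdots X_{\omega_m})\big)(a_r).
\]
Since $Y_t=e^{\lambda\langle\sigma,a_t\rangle}$ and $Y_r=e^{2\lambda\langle\sigma,a_r\rangle}$, applying (\ref{eq:onestep}) $L$ times gives (\ref{eq:mom}).

For (\ref{eq:sum}), put $\ell_s=\sum_{v\in V_s}\nu(v)X_v$ and $H=R/K$, and write $\preceq$ for inequality of all coefficients. For $1\le k\le m$, Lemma~\ref{lem:size} gives
\[
\Phi_s\ell_s^k=\sum_\pi\prod_{I\in\pi}\Big(\sum_{v\in V_s}\big(\bar\alpha_v\nu(v)\big)^{|I|-1}\nu(v)X_{v^-}\Big)
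\preceq\sum_\pi H^{k-|\pi|}\ell_{s-1}^{|\pi|}
\preceq(\ell_{s-1}+mH)^k,
\]
where $\pi$ now runs over all partitions of $\{1,\dots,k\}$. The last inequality holds because there are at most $\binom kjm^{k-j}$ partitions with $j$ parts: choose the least element of each part, then assign the others. By the binomial theorem, $\Phi_s(\ell_s+y)^m\preceq(\ell_{s-1}+y+mH)^m$ for every constant $y\ge0$. The left side of (\ref{eq:sum}) equals $(\Phi_{r+1}\cdots\Phi_t\ell_t^m)(a_r)$, so it is at most
\[
\big(\langle\nu,a_r\rangle+mLH\big)^m\le(2R)^m.\qedhere
\]
\end{proof}

\subsection{Small Sets Stay Small}

We now pass to subgraphs. Let $\Omega=V_t\times(0,M]$, and let $\Lambda_s$ be the measure on $\Omega$ with density $a_s(\omega)W_\omega/\ub_t$ on each segment $\{\omega\}\times(0,M]$. Under $\Lambda_0$, that segment has mass $\nu(\omega)$. By Lemma~\ref{lem:size}, $\Lambda_s(\Omega)\le R$ for all $s\le t$. For measurable $A\subseteq\Omega$, let $\nu_A(\omega)$ be the $\Lambda_0$-mass of the part of $A$ in the segment of $\omega$. Then $\Lambda_s(A)=\langle\nu_A,a_s\rangle$.

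\begin{lemma}\label{lem:small}
Condition on the first $r$ steps. Let $\mathcal A$ be a family of measurable subsets of $\Omega$ of VC-dimension at most $D$, and let $c\in(0,1]$ and $\eta>0$. Suppose that $c\nu_A$ is light and $c\Lambda_r(A)\le\eta$ for every $A\in\mathcal A$. Then
\[
\Prob_r\big\{c\Lambda_t(A)>8\eta\text{ for some }A\in\mathcal A\big\}\le(R/\eta)^m\,e^{-\eta/(2\theta)}.
\]
\end{lemma}

\begin{proof}
Keeping one witness for each run in the event, we may assume that $\mathcal A$ is finite. Fix an ordering of it. Let $G$ be the set of tuples $z\in\Omega^m$ whose points all lie in one member of $\mathcal A$, and let $A(z)$ be the first such member. The map $z\mapsto A(z)$ is not random. With $\lambda=1/(4\theta)$, define
\[
\Psi=\int_Ge^{\lambda c\Lambda_t(A(z))}\,\Lambda_t^{\otimes m}(dz).
\]
Write $\omega_1,\dots,\omega_m$ for the nodes of the points of $z$. We apply Lemma~\ref{lem:mom} for each $z$, with $\sigma=c\nu_{A(z)}$, and obtain
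\begin{equation}\label{eq:Psi}
\E_r\Psi=\int_G\E_r\Big[\prod_{j=1}^ma_t(\omega_j)\,e^{\lambda c\Lambda_t(A(z))}\Big]\Lambda_0^{\otimes m}(dz)\le e^{m/2}e^{2\lambda\eta}(2R)^m.
\end{equation}

Now consider a run on which $c\Lambda_t(A^*)>8\eta$ for some $A^*\in\mathcal A$. Let $P$ be the restriction of $\Lambda_t$ to $A^*$, normalized. Apply (F2) to the complements of the members of $\mathcal A$, which have the same VC-dimension. With $P^{\otimes m}$-probability at least $1/2$, a tuple $z\in(A^*)^m$ meets every complement of measure at least $1/2$. Such a tuple lies in $G$ and misses the complement of $A(z)$. Hence $P(A(z))>1/2$, and $c\Lambda_t(A(z))\ge4\eta$. On this run, therefore,
\[
\Psi\ge\tfrac12\,\Lambda_t(A^*)^m\,e^{4\lambda\eta}\ge\tfrac12(8\eta)^me^{4\lambda\eta}.
\]
By (\ref{eq:Psi}) and Markov's inequality, such runs have probability at most
\[
2\Big(\frac{\sqrt e\,R}{4\eta}\Big)^me^{-2\lambda\eta}\le(R/\eta)^me^{-\eta/(2\theta)}.\qedhere
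\]
\end{proof}

\subsection{Chaining}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Condition on the given history. Constants hidden in $\mathcal O(\cdot)$ are absolute and do not depend on $C_1$. Put $w=\sqrt{\theta u}\le\zeta\sqrt{6/C_1}$. We may assume that $w\le1$, and it suffices to prove that $\sup_x|\langle\mu_x,a_t-a_r\rangle|=\mathcal O(w)$ with probability at least $1-e^{-u}$.

\emph{Nets.} Let $S_x=\{(\omega,y)\in\Omega:y\le f_\omega(x)\}$ and $c(x)=\ub_t/b_t(x)$. The sets $S_x$ form a family of VC-dimension at most $D$. We have $\mu_x=c(x)\nu_{S_x}$, and $c(x)\in[1/\kappa,1]$ by Lemma~\ref{lem:size}. Define a pseudometric on states by
\[
\rho(x,x')=\Lambda_r(S_x\triangle S_{x'})+R\,|\ln c(x)-\ln c(x')|.
\]
Since $|\mu_x-\mu_{x'}|\le c(x')\nu_{S_x\triangle S_{x'}}+|c(x)-c(x')|\,\nu$, for every $s\le t$ we have
\begin{equation}\label{eq:dist}
\langle|\mu_x-\mu_{x'}|,a_s\rangle\le c(x')\Lambda_s(S_x\triangle S_{x'})+R\,|\ln c(x)-\ln c(x')|.
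\end{equation}
For $s=r$, the right side is at most $\rho(x,x')$.

For $j\ge0$, cover the sets $S_x$ by balls of radius $2^{-j}/(4R)$ for the normalization of $\Lambda_r$, using (F1). If $\Lambda_r=0$, use a single group. Cover $[-\ln\kappa,0]$ by intervals of length $2^{-j}/(2R)$. Two states with the same ball for $S_x$ and the same interval for $\ln c(x)$ are at distance at most $2^{-j}$. So there is a $2^{-j}$-net $N_j$ of states with
\begin{equation}\label{eq:net}
\ln|N_j|=\mathcal O\big(D\ln(2^{j+1}\kappa)\big)=\mathcal O\big((j+1)u\big).
\end{equation}
For each state $x$, let $x_j$ be a nearest point of $N_j$. Let $J\ge0$ be the least integer with $2^{-J}\le w$, so that $w<2^{1-J}$.

\emph{Error on the finest net.} Write
\[
\mu_{x_J}=\mu_{x_0}+\sum_{j=1}^J(\mu_{x_j}-\mu_{x_{j-1}}).
\]
The term $\sigma$ of index $j$, including $j=0$, is light by Lemma~\ref{lem:size} and satisfies $\langle|\sigma|,a_r\rangle\le3\cdot2^{-j}$. By (\ref{eq:net}), it takes at most $e^{\mathcal O((j+1)u)}$ values as $x$ varies. Apply Lemma~\ref{lem:bern} to each value with $h=C_2(j+1)u$. As $u\ge\ln2$, a large absolute constant $C_2$ makes the total failure probability at most $e^{-u}/2$. Outside this event, for all $x$,
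\begin{equation}\label{eq:chain}
|\langle\mu_{x_J},a_t-a_r\rangle|\le\sum_{j=0}^J\Big(4w\sqrt{3C_2(j+1)2^{-j}}+8C_2(j+1)w^2\Big)=\mathcal O(w),
\end{equation}
where we used that $(J+1)^2w\le(J+1)^22^{1-J}$ is bounded.

\emph{From the net to all states.} For $x'\in N_J$, let
\[
\mathcal A_{x'}=\{S_x\triangle S_{x'}:\rho(x,x')\le2^{-J}\}.
\]
Taking symmetric differences with a fixed set does not change the VC-dimension. For the states $x$ involved, $|\ln c(x)-\ln c(x')|\le1/R\le1/2$, so $c(x')\le2c(x)$. Hence
\[
c(x')\,\nu_{S_x\triangle S_{x'}}\le\mu_{x'}+2\mu_x,
\]
and the left side is light by Lemma~\ref{lem:size}. Also $c(x')\Lambda_r(S_x\triangle S_{x'})\le w$.

Apply Lemma~\ref{lem:small} to each $\mathcal A_{x'}$, with $c=c(x')$ and $\eta=C_3w$ for a constant $C_3\ge1$. Since $\theta=w^2/u$, the total failure probability is at most
\[
|N_J|\,(R/w)^m\exp\Big(-\frac{C_3u}{2w}\Big)\le\exp\Big(\mathcal O\big(u(1+\ln(1/w))\big)-\frac{C_3u}{2w}\Big).
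\]
As $1+\ln(1/w)\le1/w$, a large absolute constant $C_3$ makes this at most $e^{-u}/2$. Outside this event, (\ref{eq:dist}) gives, for all $x$,
\[
|\langle\mu_x-\mu_{x_J},a_t\rangle|\le(8C_3+1)w,\qquad|\langle\mu_x-\mu_{x_J},a_r\rangle|\le w.
\]
Together with (\ref{eq:chain}), this shows that $\sup_x|\langle\mu_x,a_t-a_r\rangle|=\mathcal O(w)$ with probability at least $1-e^{-u}$. For $C_1$ large enough, the bound is at most $\zeta$.
\end{proof}

\end{document}
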